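# Sharp Gaps between the Rank and Its Surrogates in Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Low-Rank Representation (TLRR) writes a $p$-way tensor as the sum of its mode products with $p$ low rank matrices. In practice the rank is replaced by the nuclear norm or by a concave function $g$ of the singular values. We ask whether a small optimal value $t$ of the surrogate problem forces a small optimal value of the rank problem, independently of the dimensions. For $p=3$, it does if and only if $g$ is unbounded. For $p\ge4$, it does if and only if $g$ is unbounded and $\int_0^1g(u)\,du/u=\infty$, which excludes the nuclear norm and eight popular nonconvex surrogates. For $p=3$ we also find the sharp dependence. With the nuclear norm, the worst rank value is $\exp\Theta(2^t)$ in the noise free model and $\exp\exp\Theta(2^t)$ with the squared loss. The $L_\alpha$ penalty lowers the base $2$ to exactly $1+\alpha$. Finally, we give a surrogate whose noise free gap is polynomial for every $p\ge 3$.

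## I. Introduction

Low rank models are rarely solved in their original form. The rank is replaced by the nuclear norm, or by $\sum_i g(\sigma_i)$ with $g$ concave. Lu, Tang, Yan and Lin [1] collect eight choices of $g$: $L_\alpha$ ($0<\alpha<1$), Logarithm, SCAD, MCP, Capped $L_1$, ETP, Geman and Laplace. They give a common solver, the Iteratively Reweighted Nuclear Norm algorithm. They also introduce TLRR, a tensor extension of Low-Rank Representation [2] and Latent Low-Rank Representation (LatLRR) [3]. Its nonconvex version improves their face clustering results, and they leave open how the surrogates compare in theory.

Let $\mathcal X\in\mathbb R^{m_1\times\cdots\times m_p}$ and $\mathbf P=(P_1,\dots,P_p)$ with $P_j\in\mathbb R^{m_j\times m_j}$. We regard $\mathbf P$ as a block diagonal matrix, so its rank and nuclear norm are sums over the modes. Put
$$\mathcal L_{\mathbf P}\mathcal X=\sum_{j=1}^p\mathcal X\times_jP_j,\qquad \Psi(\mathbf P)=\sum_i g(\sigma_i(\mathbf P)).$$
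The model of [1] and the rank problem that it stands for are
$$\nu(\mathcal X)=\inf_{\mathbf P}\ \Psi(\mathbf P)+\tfrac12\|\mathcal X-\mathcal L_{\mathbf P}\mathcal X\|_F^2,\tag{1}$$
$$\rho(\mathcal X)=\inf_{\mathbf P}\ \operatorname{rank}(\mathbf P)+\tfrac12\|\mathcal X-\mathcal L_{\mathbf P}\mathcal X\|_F^2.\tag{2}$$
We call $\mathbf P$ *exact* if $\mathcal L_{\mathbf P}\mathcal X=\mathcal X$. The noise free values $\nu^0,\rho^0$ are the same infima over exact $\mathbf P$. We use the following assumptions, the first one throughout.

- **A1.** $g$ is continuous, concave and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(1)=1$.
- **A2.** $g(e^u)$ is convex in $u$.

A1 is the assumption of [1], normalized so that $\Psi$ equals the rank on orthogonal projections. A common regularization weight can be absorbed by scaling $\mathcal X$. A2 holds for $u^\alpha$ and for the Logarithm $\log(1+\gamma u)/\log(1+\gamma)$.

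The least that one can ask of a surrogate is that a small value of (1) certifies a small value of (2). So we study
$$R_p(t)=\sup\{\rho(\mathcal X):\nu(\mathcal X)<t\},\qquad R^0_p(t)=\sup\{\rho^0(\mathcal X):\nu^0(\mathcal X)<t\},$$
where $\mathcal X$ ranges over $p$-way tensors **of all sizes**. Table I shows the answers.

**Table I. Growth of the worst rank value. The symbol $\infty$ means infinite for all large $t$.**

| Surrogate | $R_3^0(t)$ | $R_3(t)$ | $p\ge4$ |
|---|---|---|---|
| Nuclear norm, Logarithm | $\exp\Theta(2^t)$ | $\exp\exp\Theta(2^t)$ | $\infty$ |
| $L_\alpha$ | $\exp\Theta((1+\alpha)^t)$ | $\exp\exp\Theta((1+\alpha)^t)$ | $\infty$ |
| SCAD, MCP, Capped $L_1$, ETP, Geman, Laplace | $\infty$ | $\infty$ | $\infty$ |
| $\big(\log_2(1+1/u)\big)^{-\beta}$, $0<\beta<1$ | $O(t^{1/(1-\beta)})$ | finite | $R_p$ finite, $R^0_p=\Theta(t^{1/(1-\beta)})$ |

The closest work is by Zhang, Lin and Zhang [4], who solve noise free LatLRR, the case $p=2$. They show that the nuclear norm has minimizers that do not minimize the rank, although both optimal values equal $\operatorname{rank}(\mathcal X)$. The squared loss changes little there. For $\mathcal X=\operatorname{diag}(s_i)$, the diagonal entries of $\mathbf P$ and of the residual give $\nu\ge\frac34\sum_i\min(1,s_i^2/2)\ge\frac34\rho$. We know of no earlier comparison of these optimal values for $p\ge3$.

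Several of our tools come from elsewhere. Exact representations are derivations of the tensor, up to a scalar shift. Brooksbank, Kassabov and Wilson [5] relate the eigenvalues of derivations to sparsity patterns. Our examples are tight tensors in the sense of Strassen, and we split their equations by offset as in [6, Proposition 2.2]. Preserving linear relations by Diophantine rounding is classical, see [7]. A direct use of it gives a denominator that depends on the number of eigenvalues, and removing this dependence is our main task for $p=3$.

The contributions of this paper are the following.

- We determine, for every $p\ge3$, exactly which surrogates control the rank, with and without the squared loss (Theorem 1).
- For three-way tensors, the case tested in [1], we prove matching upper and lower bounds for the nuclear norm, $L_\alpha$ and Logarithm (Theorem 2). The upper bounds round any given $\mathbf P$, so they also apply to the output of a local solver.
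- We give an explicit surrogate with a polynomial noise free gap at every order (Theorem 3).

Section II develops the rounding method. Section III constructs the tensors for the lower bounds. Section IV proves the three theorems, and Section V concludes.

## II. Spectral Rounding

We write $[x]$ for a nearest integer to $x$, and $\langle x\rangle=|x-[x]|$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed by decreasing modulus and padded with zeros. Two classical results are needed.

*Weyl's inequalities* [8, Section II.3]. For a square matrix, $\prod_{i\le k}|\lambda_i|\le\prod_{i\le k}\sigma_i$ for all $k$. Also $\sum_if(|\lambda_i|)\le\sum_if(\sigma_i)$ if $f$ is continuous and nondecreasing, $f(0)=0$, and $f(e^u)$ is convex.

*Minkowski's theorem* [9]. Take $n$ real linear forms in $n$ variables with determinant $\Delta\ne0$, and $n$ positive bounds with product at least $|\Delta|$. Then at some nonzero integer vector, the modulus of each form is at most its bound.

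### A. From Scalar Rounding to Low Rank Representations

**Definition 1.** Let $S\subset\mathbb R$ be finite with $0\in S$, let $0<\theta\le1$, and let $S^\theta$ be the open $\theta$-neighborhood of $S$. A *$\theta$-rounding of $S$ of order $p$* is a locally constant $\phi:S^\theta\to\mathbb R$ such that $\phi(0)=0$, $|\phi(x)-x|\le1$, and
$$x_1,\dots,x_p\in S^\theta,\quad \sum_jx_j=1\quad\Longrightarrow\quad\sum_j\phi(x_j)=1.\tag{3}$$

Let $S(\mathbf P)$ consist of $0$ and the real parts of the eigenvalues of $\mathbf P$.

**Lemma 1.** *Let $\|\mathbf P\|_*\le B$ with $B\ge1$, and let $\phi$ be a $\theta$-rounding of $S(\mathbf P)$ of order $p$. Let $Q_j$ act as the scalar $\phi(\operatorname{Re}\lambda)$ on the generalized eigenspace of $P_j$ for each eigenvalue $\lambda$. Then $\mathbf Q$ is real, $\operatorname{rank}(\mathbf Q)\le B/\theta$, and for every $\mathcal X$,*
$$\|\mathcal X-\mathcal L_{\mathbf Q}\mathcal X\|_F\le e^{C_pB/\theta}\,\|\mathcal X-\mathcal L_{\mathbf P}\mathcal X\|_F .$$
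*Here $C_p$ depends only on $p$. In particular, $\mathbf Q$ is exact if $\mathbf P$ is.*

*Proof.* Conjugate eigenvalues receive the same real scalar, so $\mathbf Q$ is real. The function $\phi$ vanishes on $(-\theta,\theta)$, and $\sum|\lambda_i|\le B$. This gives the rank bound.

Let $\kappa=\theta/4$, let $\Lambda$ be the spectrum of $\mathbf P$ together with $0$, and let $W\subset\mathbb C$ be its open $3\kappa$-neighborhood. On $W^p$ consider
$$F(z)=\frac{1-\sum_j\phi(\operatorname{Re}z_j)}{1-\sum_jz_j}.$$
The numerator is locally constant. It vanishes when $|1-\sum_jz_j|\le\kappa$. Indeed, adding $1-\sum_j\operatorname{Re}z_j$ to $\operatorname{Re}z_1$ keeps it in the same interval $(a-\theta,a+\theta)$ with $a\in S(\mathbf P)$, and then (3) applies. So $F$ is holomorphic on $W^p$, and $|F|\le4pB/\kappa$.

Take a square grid of side $\kappa$. Let $\Gamma$ be the boundary of the union of the closed squares within distance $\kappa$ of $\Lambda$. This union lies in $W$. The contour $\Gamma$ has distance at least $\kappa$ from $\Lambda$ and length at most $16\pi B^2/\kappa$. The mode products commute, so the holomorphic functional calculus gives
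$$I-\mathcal L_{\mathbf Q}=\mathcal F\,(I-\mathcal L_{\mathbf P}),\qquad \mathcal F=\frac1{(2\pi i)^p}\oint_{\Gamma^p}F(z)\bigotimes_j(z_j-P_j)^{-1}\,dz .$$

We bound the resolvents by the classical determinant method, cf. [10]. For $z\in\Gamma$ we have $\sigma_i(I-P_j/z)\le1+\sigma_i(P_j)/\kappa$, and $|z|/|z-\lambda|\le1+|\lambda|/\kappa$ for each eigenvalue $\lambda$. Hence
$$\|(z-P_j)^{-1}\|_2\le\frac{\prod_i(1+\sigma_i(P_j)/\kappa)}{|z|\,|\det(I-P_j/z)|}\le\frac1\kappa e^{2\|P_j\|_*/\kappa}.$$
Thus $\|\mathcal F\|_2\le(4pB/\kappa)(8B^2/\kappa^2)^pe^{2B/\kappa}\le e^{C_pB/\theta}$. ∎

A rounding is easy to find when the eigenvalues decay fast.

**Lemma 2.** *If $|\lambda_k(\mathbf P)|\le(2p)^{-k}$, then $S(\mathbf P)$ has a $(2p)^{-k}$-rounding of order $p$ for which $\operatorname{rank}(\mathbf Q)\le k-1$.*

*Proof.* Minkowski's theorem gives an integer $1\le q\le(2p)^{k-1}$ with $\langle q\operatorname{Re}\lambda_i\rangle\le1/(2p)$ for $i<k$. For $i\ge k$ we have $|q\operatorname{Re}\lambda_i|\le1/(2p)$. So $\langle qx\rangle<1/p$ on the $(2p)^{-k}$-neighborhood of $S(\mathbf P)$. Put $\phi(x)=[qx]/q$. If $\sum_jx_j=1$, the integer $\sum_j[qx_j]-q$ has modulus less than $1$, which proves (3). Finally, $\phi(\operatorname{Re}\lambda_i)=0$ for $i\ge k$. ∎

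### B. Rounding for Three-Way Tensors

For $p=3$ such fast decay is unnecessary. If $x+y+z=1$ and $y,z$ are small, then $x$ is near $1$, and few eigenvalues can be near $1$. So the relations among small eigenvalues form walks with few step sizes. We first find one denominator that serves all such walks.

Fix $c=1/100$, a finite set $A\subset\mathbb R$, step sizes $\epsilon_1>\dots>\epsilon_d>0$, and numbers $K\ge1$ and $0<\alpha\le1$. Define
$$M_0=c^{-|A|},\qquad N_k=KM_k^\alpha,\qquad M_k=10^5\,2^kN_{k-1}M_{k-1}.$$
Taking logarithms and summing a convergent series gives
$$\log M_d\le C_\alpha(1+\alpha)^d(1+|A|+\log K).\tag{4}$$
A *walk* is a real sequence $w=(y_0,\dots,y_\ell)$ with $y_j-y_{j-1}=\xi_j\epsilon_{i_j}$ and $\xi_j=\pm1$. It is *cheap* if, for each $0\le k\le d$, at most $N_k$ indices $j$ have $|y_j|>c/M_k$. Every segment of a cheap walk is cheap.

**Lemma 3.** *There are integers $1\le q\le M_d$ and $b_1,\dots,b_d$ such that $\langle qa\rangle\le c$ for all $a\in A$, and every cheap walk satisfies*
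$$|E(w)|\le5c,\qquad\text{where } E(w)=\sum_j\xi_j(q\epsilon_{i_j}-b_{i_j}).$$
*In particular $|q\epsilon_i-b_i|\le5c$, since the walk $(0,\epsilon_i)$ is cheap.*

*Proof.* Let $T_i(w)=\sum_{j:\,i_j\ge i}\xi_j\epsilon_{i_j}$ be the displacement due to steps of size at most $\epsilon_i$. Put $B_i=10^3N_{i-1}\epsilon_i$. Suppose that
$$B_i\ge1/M_{i-1}\quad\text{and}\quad|T_i(w)|\le B_i\qquad\text{for all }1\le i\le k\text{ and all cheap }w.\tag{5}$$
This is vacuous for $k=0$. We show that either the lemma holds, or $k<d$ and (5) holds for $k+1$.

First, we choose the integers. Write $b_0=q$ and $\epsilon_0=1$. Apply Minkowski's theorem, in the variables $q,b_1,\dots,b_k$ and $(n_a)_{a\in A}$, to
$$|q|\le M_k,\qquad|qa-n_a|\le c,\qquad |u_i|\le\frac{c\,2^{-i}}{B_i},\quad\text{where } u_i=\frac{b_{i-1}}{\epsilon_{i-1}}-\frac{b_i}{\epsilon_i}.$$
The system is triangular. The modulus of its determinant and the product of the bounds both equal $\prod_{i\le k}\epsilon_i^{-1}$. If $q=0$, the inequalities force the other variables to vanish one after another. So we may take $q\ge1$.

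Set $b_i=0$ for $i>k$, and $v=b_k/\epsilon_k=q-\sum_{i\le k}u_i$. By (5), $|v|\le2M_k$. Telescoping gives $E=\sum_{i\le k}u_iT_i+vT_{k+1}$, so
$$|E(w)-vT_{k+1}(w)|\le c\qquad\text{for every cheap }w.\tag{6}$$
If $k=d$, then $T_{k+1}=0$ and the lemma holds. Assume $k<d$.

Second, we claim that every cheap walk satisfies
$$|vT_{k+1}(w)|\le3c+4N_k|v|\epsilon_{k+1}.\tag{7}$$
Call an index $j$ *low* if $|y_j|\le c/M_k$. At most $2N_k$ steps have an endpoint that is not low, and each step contributes at most $\epsilon_{k+1}$ to $|T_{k+1}|$. This proves (7) if no index is low.

Otherwise let $j_0<\dots<j_h$ be the low indices. On the segment from $j_0$ to $j_l$, the value of $E$ differs by an integer from $q(y_{j_l}-y_{j_0})$, which has modulus at most $2c$. By (6), the value of $vT_{k+1}$ on this segment is within $3c$ of an integer $z_l$, with $z_0=0$.

Let $w_l$ be the segment from $j_{l-1}$ to $j_l$. Then $vT_{k+1}(w_l)$ is within $6c$ of the integer $z_l-z_{l-1}$, so
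$$|z_l-z_{l-1}|\le2|vT_{k+1}(w_l)|.$$
If $w_l$ is a single step, its size is at most $2c/M_k$. The right side is then at most $8c$, so $z_l=z_{l-1}$. Every step of a longer $w_l$ has an endpoint that is not low, and so does every step before $j_0$ or after $j_h$. Summing these contributions proves (7).

Third, we distinguish two cases. If $4N_k|v|\epsilon_{k+1}\le c$, then (6) and (7) give $|E(w)|\le5c$, and the lemma holds. Otherwise (7) gives $|T_{k+1}(w)|\le16N_k\epsilon_{k+1}\le B_{k+1}$. Also $N_k\epsilon_{k+1}>c/(8M_k)$, so $B_{k+1}\ge1/M_k$. This is (5) for $k+1$. ∎

**Lemma 4.** *Let $0<\alpha\le 1$, and let $g$ satisfy A1 and $g(u)\ge u^\alpha$ on $[0,1]$. Let $S\ni0$ be finite with $\sum_{x\in S}g(|x|)\le t$. Then $S$ has a $\theta$-rounding of order $3$ with $\log(1/\theta)\le C_\alpha(1+\alpha)^t$.*

*Proof.* First, we separate the points near $1$. List the distances from $1$ of the points of $S\cap(\frac12,\frac32)$ as $\delta_1\ge\delta_2\ge\cdots$. Let $h$ be the largest index with $\delta_h\ge(h+1)^{-2}$, or $h=0$ if there is none. Put
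$$\eta=(h+2)^{-2},\qquad H=\{a\in S:|a-1|<\eta\},\qquad s=t-\sum_{a\in H}g(a).$$
The set $H$ consists exactly of the points with index $k>h$, and for these $g(a)\ge1-(k+1)^{-2}$. The first $h$ points have $g(a)\ge1/2$. Hence
$$|H|\le t-s+1,\qquad h\le2s,\qquad 1/\eta\le4(s+1)^2.$$
Let $A=\{x\in S\setminus H:|x|\ge\eta/3\}$, so that $|A|\le3s/\eta\le12(s+1)^3$. Let the $\epsilon_i$ be the distinct nonzero values of $|1-a|$ for $a\in H$. Apply Lemma 3 with $K=400(s+1)$, and define $\omega$ and $\theta$ by
$$\omega=8(s+1)\sqrt\theta=c\eta/(4M_d).$$
By (4), $\log(1/\theta)=O_\alpha\big((1+\alpha)^{t-s}(s+1)^3\big)=O_\alpha\big((1+\alpha)^t\big)$.

Second, we construct $\phi$. Let $S_0=\{\pm x:x\in S\setminus H\}$, and let $\Omega$ be its closed $2\theta$-neighborhood. At most $2s/\sqrt\theta$ points of $S_0$ have modulus above $\sqrt\theta$. So the total length of $\Omega$ is at most $6\sqrt\theta+8s\sqrt\theta\le\omega$.

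Form a multigraph whose vertices are the component intervals of $\Omega$. It has an edge with label $i$ from $I$ to $I'$ whenever $(I+\epsilon_i)\cap I'\ne\emptyset$. Consider a path through distinct vertices $I_0,\dots,I_\ell$, with labels $i_j$ and directions $\xi_j=\pm1$. Start a walk at any $y_0\in I_0$ and take the steps $\xi_j\epsilon_{i_j}$. By induction, every point of $I_j$ is within $|I_0|+\dots+|I_j|\le\omega$ of $y_j$.

If $|y_j|>c/M_k$, then $I_j$ contains a point of $S_0$ of modulus above $c/(2M_k)$. There are at most $2s(2M_k/c)^\alpha\le N_k$ such points. So the walk is cheap, and Lemma 3 gives
$$\Big|q(x'-x)-\sum_j\xi_jb_{i_j}\Big|\le5c+q\omega\le6c\qquad(x\in I_0,\ x'\in I_\ell).\tag{8}$$
Suppose that one more edge closes the path into a cycle, and choose $x,x'$ to realize that edge. Then the signed sum of the $b_i$ around the cycle has modulus at most $11c$, so it is zero. Therefore there is $\psi:\Omega\to\mathbb Z$, constant on each interval, with
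$$\psi(x+\epsilon_i)-\psi(x)=b_i\qquad\text{whenever }x,\,x+\epsilon_i\in\Omega.\tag{9}$$

In each connected component of the graph, choose a point $x_0$ minimizing $\langle qx_0\rangle$, and normalize $\psi(x_0)=[qx_0]$. By (8), $|\psi(x)-qx|\le\langle qx\rangle+6c$ on $\Omega$. In particular $\psi(x)=[qx]$ when $\langle qx\rangle\le1/4$. Define
$$\phi(x)=\frac{\psi(x)-\psi(-x)}{2q}\ \text{ on }\Omega,\qquad\phi(x)=\frac{[qx]}q\ \text{ on }H^\theta.$$
On $(H\cup A)^\theta$ we have $\langle qx\rangle\le6c$, so the two definitions agree where both apply. The function $\phi$ is locally constant on $S^\theta$, with $\phi(0)=0$ and $|\phi(x)-x|\le1$. It equals $[qx]/q$ whenever $\langle qx\rangle\le1/4$.

Third, we verify (3). Let $x+y+z=1$ in $S^\theta$. If two of these numbers lie in $(H\cup A)^\theta$, then $q$ times the third is within $12c$ of an integer. So $\phi(x)+\phi(y)+\phi(z)=([qx]+[qy]+[qz])/q=1$.

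Otherwise two of them, say $y$ and $z$, lie within $\theta$ of $S\setminus(H\cup A)$. Choose $a\in S$ within $\theta$ of $x$. Then $|a-1|<2\eta/3+3\theta\le\eta$, so $a\in H$. Put $y'=y+x-a$. It lies in the same interval of $\Omega$ as $y$, and $y'+z=1-a$.

If $a=1$, then (3) follows because $\phi(1)=1$ and $\phi$ is odd on $\Omega$. If $1-a=\xi\epsilon_i$ with $\xi=\pm1$, then (9) gives
$$\psi(y')-\psi(-z)=\psi(z)-\psi(-y')=\xi b_i.$$
Thus $\phi(y)+\phi(z)=\xi b_i/q$, while $\phi(x)=[qa]/q=1-\xi b_i/q$. ∎

## III. Tensors with Rigid Representations

In this section we build tensors that have an exact representation with small $\Psi$ but none of low rank.

### A. The General Construction

Let $p\ge3$. Take a finite set $V=-V\subset\mathbb R$ containing $0$ and $1$, and finite sets $V_j\supset V$. Index the $j$-th mode by $V_j$, and put
$$\mathcal T(x_1,\dots,x_p)=\begin{cases}1,&\sum_jx_j=1,\\0,&\text{otherwise.}\end{cases}$$
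Then $\mathbf P$ is exact if and only if every index tuple, with $\mu=\sum_jx_j-1$, satisfies
$$\sum_jP_j(x_j,x_j-\mu)=\begin{cases}1,&\mu=0,\\0,&\mu\ne0.\end{cases}\tag{10}$$
Here an entry with $x_j-\mu\notin V_j$ is read as zero. In particular, the matrices $D_j=\operatorname{diag}(x)_{x\in V_j}$ form an exact representation $\mathbf D$.

For an exact $\mathbf P$ put
$$a_j=P_j(0,0),\qquad\tau=1-\sum_ja_j,\qquad f_j(x)=P_j(x,x)-a_j-\tau x.$$
By (10), $\sum_jf_j(x_j)=0$ whenever $\sum_jx_j=1$. The permutations of $(1,0,\dots,0)$ give $f_j(1)=0$. Those of $(1,x,-x,0,\dots,0)$ give $f_i(x)=-f_j(-x)$ for $i\ne j$ and $x\in V$. Since $p\ge3$, all the $f_j$ agree on $V$ with one odd function $f$, and $f(1)=0$.

**Definition 2.** A set $J\subset V$ with $|J|\ge2$ is *rigid* if, for every exact $\mathbf P$, there is a *slope* $\tau_J$ such that the $J\times J$ block of each $P_j$ is $\operatorname{diag}(a_j+\tau_Jx)_{x\in J}$. It is *anchored* if moreover $\tau_J=\tau$ for every exact $\mathbf P$.

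**Lemma 5.** *Let $J$ be rigid.*

1. *Suppose $\operatorname{rank}(\mathbf Q^k)\le|J|-2$ and $\mathcal L_{\mathbf Q^k}\mathcal T\to\mathcal T$. Then there are exact $\mathbf P^k$ with $\mathbf P^k-\mathbf Q^k\to0$, and for these $a_j\to0$, $\tau_J\to0$ and $\tau\to1$.*
2. *Suppose $J$ is anchored, and $\mathcal T'=\mathcal T\times_1G_1\cdots\times_pG_p$ with invertible $G_j$. Then $\rho^0(\mathcal T')\ge|J|-1$, and $\rho(L\mathcal T')\ge|J|-1$ for all large $L$.*

*Proof.* The exact representations are the solutions of a fixed consistent linear system. So the distance from $\mathbf Q^k$ to them tends to zero. The $J\times J$ block of $P_j^k$ is diagonal and lies within $o(1)$ of a matrix of rank at most $|J|-2$. Hence two of its entries $a_j+\tau_Jx$ are $o(1)$. Since $J$ is fixed, this gives the first part.

For the second part, the substitution $Q_j\mapsto G_j^{-1}Q_jG_j$ preserves ranks and changes the residual for $\mathcal T'$ into the residual for $\mathcal T$ by a fixed invertible map. A failure of either bound therefore gives a sequence as in the first part. This contradicts $\tau_J=\tau$. ∎

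### B. Four or More Modes

With four modes, the relation $1+2x-x-x=1$ lets us halve a scale at almost no cost.

**Lemma 6.** *Let $p\ge4$ and $n\ge2$, and take $V_j=V=\{0\}\cup\{\pm2^{-k}:0\le k\le3n+1\}$. Then $J=\{8^{-k}:1\le k\le n\}$ is anchored.*

*Proof.* The tuple $(1,2x,-x,-x,0,\dots,0)$ gives $f(2x)=2f(x)$. Since $f(1)=0$, we get $f=0$.

Let $y\ne y'$ in $J$, and $\mu=y-y'$. Apply (10) with $y$ in position $j$ and with $1,-y'/2,-y'/2,0,\dots,0$ in the other positions. We have $1-\mu\notin V$ because $0<|\mu|<1/8$. A difference of two powers of $2$ lies in $V$ only if their ratio is $1/2$, $1$ or $2$. So neither $-y'/2-\mu=y'/2-y$ nor $-\mu=y'-y$ lies in $V$. Equation (10) thus reads $P_j(y,y')=0$. ∎

### C. Three Modes

With three modes, each new scale costs one eigenvalue near $1$. We make the jump between scales as large as the penalty allows.

Fix $0<\alpha\le1$. Put $\epsilon_0=1$ and, for $1\le k\le d$,
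$$n_k=2+\lceil\epsilon_{k-1}^{-\alpha}/k^2\rceil,\qquad\epsilon_k=\epsilon_{k-1}/n_k,\qquad Z_k=\{i\epsilon_k:i\in\mathbb Z,\ |i|\le n_k\}.$$
Thus $\epsilon_1=1/3$ and $n_k\ge3$. The numbers $\ell_k=\log(1/\epsilon_k)$ satisfy $\ell_k\ge k$ and $\ell_k\ge(1+\alpha)\ell_{k-1}-2\log k$. For a large fixed $k_0$ and all $k\ge k_0$, it follows that
$$(1+\alpha)^{k_0-k}\ell_k\ge k_0-2\sum_{i\ge1}(1+\alpha)^{-i}\log(k_0+i)\ge1.$$
Put $n=\lfloor n_d/4\rfloor$ and $r=2^n$. For large $d$, which we assume, we obtain
$$\log n\ge c_\alpha(1+\alpha)^d,\qquad c_\alpha>0.\tag{11}$$

Let $Z_{d+1}=\{i\epsilon_{d+1}:i\in\mathbb Z,\ |i|\le2r\}$. Choose $\epsilon_{d+1}>0$ so small that $2r\epsilon_{d+1}\le\epsilon_d/2$ and $\sum_{x\in Z_{d+1}}|x|^\alpha\le1$. Take
$$V_2=V_3=V=\bigcup_{k=1}^{d+1}Z_k,\qquad V_1=V\cup H,\qquad H=\{1,\,1-\epsilon_1,\dots,1-\epsilon_{d+1}\}.$$
Then
$$\sum_{x\in V}|x|^\alpha\le1+2\sum_{k\le d}n_k\epsilon_{k-1}^\alpha\le1+2\sum_{k\ge1}\big(k^{-2}+3^{1-\alpha(k-1)}\big)=O_\alpha(1).\tag{12}$$
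Finally, put
$$J_0=\{-2i\epsilon_{d+1}:0\le i\le r\},\qquad J_1=\{-2i\epsilon_d:1\le i\le n\}.$$

**Lemma 7.** *For every exact $\mathbf P$, the block of each $P_j$ on $J_0\cup J_1$ is diagonal. The set $J_0$ is rigid and $J_1$ is anchored.*

*Proof.* The triples $(1-\epsilon_k,x+\epsilon_k,-x)$ show that $f(x+\epsilon_k)-f(x)$ is constant over all $x$ with $x,x+\epsilon_k\in V$. So $f$ is linear on each $Z_k$. For $k\le d$, the set $Z_k$ contains both $\epsilon_{k-1}$ and $\epsilon_k$. Starting from $f(1)=0$, we get $f=0$ on $Z_1,\dots,Z_d$. This gives the required diagonal entries.

Let $y\ne y'$ in $J_0\cup J_1$, and $\mu=y-y'$. Then
$$|\mu|\in[2\epsilon_{d+1},\,\epsilon_d/2]\ \cup\ [3\epsilon_d/2,\,\epsilon_{d-1}/2].$$
The distance from a point of $H$ to another point of $V_1$ is $\epsilon_{d+1}$, $\epsilon_d-\epsilon_{d+1}$, $\epsilon_d$, or at least $2\epsilon_{d-1}/3$. None of these equals $|\mu|$. So $h_j(x)=P_j(x,x-\mu)$ vanishes on $H\cap V_j$.

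Suppose $h_2(x)\ne0$ and $x+\epsilon_k\in V$. Then $\mu-x\in V$. Equation (10) at $(1,x,\mu-x)$ and at $(1-\epsilon_k,x+\epsilon_k,\mu-x)$ gives
$$h_2(x+\epsilon_k)=-h_3(\mu-x)=h_2(x)\ne0.$$
Inside $V$ we can climb from $y$ to $0$ by steps $\epsilon_d$ or $\epsilon_{d+1}$, and then to $1$ by steps $\epsilon_1$. Since $h_2(1)=0$, we must have $h_2(y)=0$.

The permutations of $(y,-y',1)$ give $h_i(y)=-h_j(-y')$ for $i\ne j$. So $h_1(y)=h_2(y)=h_3(y)$, and $P_j(y,y')=0$ for all $j$. ∎

## IV. Gap Analysis

### A. Which Surrogates Control the Rank

**Theorem 1.** *Let $g$ satisfy A1.*

1. *$R_3(t)<\infty$ for all $t$ if and only if $g$ is unbounded.*
2. *For $p\ge4$, $R_p(t)<\infty$ for all $t$ if and only if $g$ is unbounded and $\int_0^1g(u)\,du/u=\infty$.*

*Both statements also hold for $R_p^0$.*

*Proof.* By monotonicity, for any $b>0$ and $C>1$, the integral diverges if and only if $\sum_kg(bC^{-k})$ does.

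First, we prove sufficiency. Let $\mathbf P$ have objective value less than $t$ in (1), with $\mathbf P$ exact in the noise free case. Concavity gives $g(\|\mathbf P\|_*)\le\Psi(\mathbf P)<t$. As $g$ is unbounded, $\|\mathbf P\|_*\le B$ for some $B=B(g,t)\ge1$. Given a $\theta$-rounding of $S(\mathbf P)$, Lemma 1 yields, in the respective models,
$$\rho^0(\mathcal X)\le B/\theta,\qquad\rho(\mathcal X)\le B/\theta+t\,e^{2C_pB/\theta}.\tag{13}$$
So it suffices to bound $\theta$ from below in terms of $g,p,t$.

For $p=3$, apply Lemma 4 with the function $u\mapsto u$ and the bound $B$. For $p\ge4$, choose $k_0$ with $\sum_{k=1}^{k_0}g(B^{-1}(2p)^{-4k})\ge t$. Then some $k\le k_0$ has $\sigma_k(\mathbf P)\le B^{-1}(2p)^{-4k}$. By Weyl's inequality,
$$|\lambda_{2k}(\mathbf P)|^{2k}\le B^k\sigma_k(\mathbf P)^k\le(2p)^{-4k^2}.$$
Lemma 2, with index $2k$, gives $\theta\ge(2p)^{-2k_0}$.

Second, suppose that $g$ is bounded. Lemmas 6 and 7 give tensors $\mathcal T$ with arbitrarily large anchored sets. Each $D_j$ has distinct eigenvalues, so it is similar to a companion matrix, which is a shift plus a matrix of rank at most one. A diagonal similarity makes the shift arbitrarily small. Thus we can choose $G_j$ so that all but one of the singular values of $G_jD_jG_j^{-1}$ are arbitrarily small. These matrices are exact for every multiple of $\mathcal T'$, and we can make $\Psi\le p\sup g+1$. By Lemma 5, the rank values are unbounded in both models.

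Third, suppose that $p\ge4$ and the integral converges. In Lemma 6 we have $\Psi(\mathbf D)\le2p\sum_{k\ge0}g(2^{-k})$ for every $n$. Lemma 5 again makes the rank values unbounded. ∎

SCAD, MCP, Capped $L_1$, ETP, Geman and Laplace are bounded. The nuclear norm, $L_\alpha$ and Logarithm have a convergent integral. This gives all the infinite entries of Table I. For example, there are four-way tensors with nuclear norm value below $16$ and arbitrarily large rank value.

### B. Sharp Rates for Three-Way Tensors

**Theorem 2.** *Let $g(u)=u^\alpha$ with $0<\alpha\le1$, or let $g$ be the Logarithm and put $\alpha=1$. Then, as $t\to\infty$,*
$$\log R_3^0(t)=\Theta\big((1+\alpha)^t\big),\qquad\log\log R_3(t)=\Theta\big((1+\alpha)^t\big),$$
*with constants depending only on $g$.*

*Proof.* These functions satisfy A2, and $u^\alpha\le g(u)\le Cu^\alpha$ on $[0,1]$.

First, we prove the upper bounds. If $\Psi(\mathbf P)<t$, Weyl's inequality gives $\sum_{x\in S(\mathbf P)}g(|x|)\le t$. Lemma 4 gives $\log(1/\theta)=O((1+\alpha)^t)$, and we can take $B=e^{O(t)}$. Both bounds now follow from (13).

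Second, take $\mathcal T$ from Section III-C. By (12), $\Psi(\mathbf D)\le d+O(1)$. By Lemmas 5 and 7, $\rho^0(\mathcal T)\ge n-1$. With $d=t-O(1)$, (11) gives the lower bound for $R_3^0$.

Third, we gain another exponential from the squared loss. We change basis so that every nearly exact representation of rank below $r=2^n$ has a huge entry, and then add one tensor entry that detects it.

Let $x_0=0$ and $x_1=-2\epsilon_{d+1}$, and let $x_2,\dots,x_{n+1}$ list $J_1$. Obtain $\tilde D_2$ from $D_2$ by adding the entries
$$\tilde D_2(x_0,x_1)=1,\qquad\tilde D_2(x_i,x_{i+1})=\epsilon_{d-1}\quad(1\le i\le n).$$
Let $U$ be its bidiagonal block on $x_0,\dots,x_{n+1}$. The diagonal entries are distinct, so $\tilde D_2=GD_2G^{-1}$ with $G$ acting only on these coordinates. Apart from its entry $1$, the block $U$ has norm at most $2\epsilon_{d-1}$. It therefore contributes at most $g(2)+(n+1)g(2\epsilon_{d-1})=O(1)$ to $\Psi$.

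Add a new index $*$ to modes $1$ and $3$, extend $\mathcal T$ by zeros, and put
$$\mathcal X_L=L\,(\mathcal T\times_2G)+e_*\otimes e_{x_{n+1}}\otimes e_*.$$
The triple $(D_1\oplus1,\ \tilde D_2,\ D_3\oplus0)$ has residual norm $\|\tilde D_2e_{x_{n+1}}\|\le1$. Hence $\nu(\mathcal X_L)\le d+O(1)$ for every $L$.

We claim that $\rho(\mathcal X_L)\ge r$ for large $L$. Otherwise, along some sequence $L\to\infty$, there are $\mathbf Q$ with
$$\operatorname{rank}(\mathbf Q)\le r-1=|J_0|-2,\qquad\|\mathcal X_L-\mathcal L_{\mathbf Q}\mathcal X_L\|_F^2<2r.\tag{14}$$
Delete the rows and columns $*$ from $Q_1$ and $Q_3$, and replace $Q_2$ by $G^{-1}Q_2G$. The residual entries without a $*$ index do not involve the added tensor entry. So the new triple has residual $O(1/L)$ for $\mathcal T$.

Apply the first part of Lemma 5 to $J_0$, and use Lemma 7. The block of $G^{-1}Q_2G$ on $x_0,\dots,x_{n+1}$ tends to $\operatorname{diag}(0,0,x_2,\dots,x_{n+1})$. So the corresponding block of $Q_2$ tends to $\pi(U)$, where
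$$\pi(z)=z-z\prod_{i=2}^{n+1}\frac{z-x_i}{x_1-x_i}$$
is the interpolating polynomial.

Only the top power $U^{n+1}$ contributes to the corner entry of $\pi(U)$, which is a case of Opitz's formula [11]. Since $|x_1-x_i|\le\epsilon_{d-1}/2$,
$$|Q_2(x_0,x_{n+1})|\to\frac{\epsilon_{d-1}^{\,n}}{\prod_{i=2}^{n+1}|x_1-x_i|}\ge2^n=r.$$
The residual entry at $(*,x_0,*)$ is exactly $-Q_2(x_0,x_{n+1})$. This contradicts (14), as $r>2$.

Thus $R_3(d+O(1))\ge2^n$, and (11) completes the proof. ∎

Equivalently, the least nuclear norm value of a three-way tensor with rank value at least $r$ is $\log_2\log_2r+O(1)$ in the noise free model. With the squared loss it is $\log_2\log_2\log_2r+O(1)$.

### C. A Surrogate for Every Order

**Theorem 3.** *For $0<\beta<1$, let $g(u)=\big(\log_2(1+1/u)\big)^{-\beta}$ and $g(0)=0$. Then $g$ satisfies A1 and A2. For every $p\ge3$, $R_p(t)$ is finite and $R_p^0(t)=O(t^{1/(1-\beta)})$. For $p\ge4$, $R_p^0(t)=\Theta(t^{1/(1-\beta)})$. The constants depend only on $p$ and $\beta$.*

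*Proof.* The integral formula for the logarithmic mean gives
$$\frac1{\log(1+1/u)}=\int_0^1u^s(1+u)^{1-s}\,ds.$$
Each integrand is increasing and concave in $u$, and log-convex as a function of $\log u$. Integration and the power $\beta$ preserve these properties, so A1 and A2 hold. Moreover $g$ is unbounded, and $g(C^{-k})=\Theta(k^{-\beta})$ for each $C>1$. Theorem 1 shows that $R_p(t)$ is finite.

Let $\rho^0(\mathcal X)=r$ and let $\mathbf P$ be exact. By Lemmas 1 and 2, $|\lambda_k(\mathbf P)|>(2p)^{-k}$ for every $k\le r$. Weyl's inequality gives
$$\Psi(\mathbf P)\ge\sum_{k=1}^rg\big((2p)^{-k}\big)=\Omega(r^{1-\beta}).$$
This is the upper bound on $R^0_p$. For $p\ge4$, the tensor of Lemma 6 has $\rho^0\ge n-1$ and $\Psi(\mathbf D)=2p\sum_{k=0}^{3n+1}g(2^{-k})=O(n^{1-\beta})$, which matches it. ∎

## V. Conclusions and Future Work

We determined when the surrogate value of TLRR controls its rank value independently of the dimensions. For matrices, the nuclear norm loses at most a constant factor. With three modes, the loss is doubly exponential without noise and triply exponential with the squared loss. There $L_\alpha$ improves the base, the Logarithm does not, and bounded penalties give no control. With four or more modes, all eight penalties of [1] fail, and a surrogate must vanish extremely slowly at zero to succeed.

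These are worst-case statements about optimal values, and they do not predict clustering accuracy on a given data set. Two questions remain. First, we have not determined the growth of $R_p(t)$ for the surrogate of Theorem 3. Second, our triply exponential example uses a badly conditioned change of basis, so it would be useful to find conditions on $\mathcal X$ that remove the extra exponential.
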